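# Differentially Private Maximal Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

A Condorcet winner need not exist, but a *maximal lottery* always does: a random winner that no challenger beats in expectation. We determine how closely a differentially private voting rule can meet this standard. With $n$ voters, $m$ alternatives and privacy budget $\epsilon\le1$, the best achievable bound on the expected majority margin of a challenger is

$$\min\{\,n,\ \ n^{1/3}\epsilon^{-2/3},\ \ \sqrt m/\epsilon\,\},$$

up to factors polylogarithmic in $m$. Two rules give the upper bound under pure differential privacy. One of them also satisfies probabilistic Pareto efficiency and a strict form of participation. The lower bound applies to every rule, even under approximate differential privacy. The exponent $1/3$ depends on the transitivity of the votes: without it, the middle term becomes $\sqrt{n/\epsilon}$.

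## 1 Introduction

Announcing the winner of an election can reveal how individuals voted. *Differential privacy* (DP) [5] limits this leakage, at the price of randomizing the outcome. Li, Liu, Xia, Cao and Wang [14] asked how much of Condorcet's principle survives this randomization. Their rules perturb all pairwise contests repeatedly until some alternative wins all of its own. These rules return a winner on every profile, but their Condorcet guarantees apply only when the profile has a Condorcet winner.

For randomized rules, Condorcet's principle has a canonical extension to all profiles. Kreweras [12] and Fishburn [8] observed that there is always a lottery against which no alternative has a positive expected majority margin. These *maximal lotteries* select the Condorcet winner when there is one, and they are characterized by consistency axioms [3]. A nontrivial private rule has to randomize anyway, which suggests the following question.

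> *By how many votes, in expectation, must the winner of a private election lose to its strongest challenger?*

**Our contributions.** We call this number the *deficit*, and determine its optimal worst-case value for all $n$, $m$ and $\epsilon\le1$, up to a factor $O(\log^{10/3}m)$ (Theorem 5). Table 1 summarizes the results.

| Rule | Votes | Worst-case deficit |
|---|---|---|
| Rules of [14], any noise level | rankings | at least $2n/49$, already for $m=3$ |
| RML | rankings or tournaments | at most $2\sqrt{m\ln m}/\epsilon$ |
| RML, second tuning | rankings or tournaments | $O(\sqrt{n/\epsilon}\,\log m)$ |
| WML | rankings | $O(n^{1/3}\epsilon^{-2/3}\log^{10/3}m)$ |
| Every DP rule | rankings | $\Omega(\min\{n,\ n^{1/3}\epsilon^{-2/3},\ \sqrt m/\epsilon\})$ |
| Every DP rule | tournaments | $\Omega(\min\{n,\ \sqrt{n/\epsilon},\ \sqrt m/\epsilon\})$ |

*Table 1: Deficits, measured in votes. The parameter ranges are given in the formal statements.*

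First, we show that a *regularized maximal lottery* (RML) is private and has a deficit that does not grow with the electorate (Theorem 1). It satisfies probabilistic Pareto efficiency, and every voter strictly gains by participating (Theorem 3). Second, for elections with many alternatives, we construct a *weighted maximal lottery* (WML) whose deficit grows as $n^{1/3}$ (Theorem 2). This is the main technical step. Third, we prove that both rates are necessary (Theorem 4).

**Related work and discussions.** The closest work is [14] and its sequel [15], which bounds the tradeoffs between DP and relaxed Condorcet and efficiency axioms. Hillebrand et al. [10] show that a margin of victory of $\Theta(\log m/\epsilon)$ is necessary and sufficient to announce a Condorcet winner privately. Their Condorcet rule returns no alternative when there is no such winner. Our lower bound shows that handling majority cycles costs polynomially in $m$, rather than logarithmically. Sakaue et al. [18] obtain private rules with metric distortion below three, and show that known mixtures involving exact maximal lotteries have poor privacy. We know of no earlier bounds on the optimal deficit.

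General tools give weaker guarantees. Ignoring logarithms, Gaussian noise on all margins gives deficit $m/\epsilon$, and the privacy cost of multiplicative-weights game solvers [9, 11] corresponds to $\sqrt{n/\epsilon}$. Both approaches use approximate DP and publish a whole lottery. We improve both rates polynomially under pure DP, using the fact that an election publishes only its winner.

Several ingredients come from other settings. RML combines the logit equilibrium [17] with a logarithmic barrier, which also describes the rest point of the urn process of Brandl and Brandt [1]. This pair of regularizers has been used for bandits [4]. Our participation argument extends the one for maximal lotteries [2]. WML borrows from interior-point methods. Leverage-score weights are due to Vaidya [19], and self-consistent weights with a perturbed exponent, analyzed in two norms, are due to Lee and Sidford [13]. Lemma 2 is a form of the binary-tree factorization [6]. The lower bound combines McGarvey-type constructions [16] with Hadamard reconstruction [7].

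## 2 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives, $\mathcal L(A)$ the set of rankings of $A$, and $\Delta(A)$ the set of lotteries on $A$. A vote $\succ$ has a skew-symmetric matrix $U_\succ$, where $U_\succ[a,b]=1$ if $a\succ b$. A profile $P=(\succ_1,\dots,\succ_n)$ has the *majority margin* matrix $w_P=\sum_jU_{\succ_j}$. A voting rule $r$ maps profiles to lotteries, and one draw from $r(P)$ is announced.

Votes are rankings unless stated otherwise. A *tournament vote* compares every pair strictly but need not be transitive. We write $J$ for the all-ones matrix, $\preceq$ for the positive semidefinite order, and $\|\cdot\|_*$ for the sum of singular values. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Axioms of voting.** A rule satisfies *probabilistic Pareto efficiency* (p-Pareto) [14] if $r(P)_a\ge r(P)_b$ whenever all voters prefer $a$ to $b$. It satisfies *absolute monotonicity* if raising $a$ in one vote never lowers $r(P)_a$. It satisfies *strict PC-participation* if $r(P')^\top U_\succ\, r(P)>0$ whenever $P'$ is $P$ with the vote $\succ$ added. That is, for independent draws, the new voter is more likely to prefer the new outcome to the old one than the reverse.

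**Definition 1 ($\tau$-maximality).** The *deficit* of a lottery $p$ at $P$ is $\max_{b\in A}(w_Pp)_b$. A rule $r$ is *$\tau$-maximal* for $n$ voters if $r(P)$ has deficit at most $\tau$ at every $n$-voter profile $P$.

Maximal lotteries are exactly the lotteries with deficit zero. Every rule is $n$-maximal.

**Definition 2 (Differential privacy).** A rule $r$ is $(\epsilon,\delta)$-DP if, for all $X\subseteq A$ and all $P,P'$ that differ in one vote,

$$\sum_{a\in X}r(P)_a\le e^\epsilon\sum_{a\in X}r(P')_a+\delta .$$

It is $\epsilon$-DP if this holds with $\delta=0$.

Iterating the definition gives *group privacy*: if $P$ and $P'$ differ in at most $g$ votes, then $r(P)_a\le e^{g\epsilon}(r(P')_a+g\delta)$.

## 3 Differentially Private Maximal Lotteries

We define two rules, each by a system of equations. To prove privacy, we move continuously from a profile to a neighboring one and bound the logarithmic derivative of every winning probability.

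For $\gamma>0$ and $\beta\ge0$, let $\psi(t)=\gamma\ln t-\beta/t$.

> **Mechanism 1: $\mathrm{RML}_{\beta,\gamma}$.** Put $w=w_P$. Find a lottery $p$ of full support and a number $c$ such that
> $$(wp)_a=c+\psi(p_a)\quad\text{for all }a\in A.\tag{1}$$
> Draw the winner from $p$.

**Lemma 1.** *For every real skew-symmetric $w$, system (1) has a unique solution, which depends smoothly on $w$.*

*Proof.* Let $\Psi$ be an antiderivative of $\psi$. For $p\in\Delta(A)$, the strictly concave function $q\mapsto q^\top wp-\sum_a\Psi(q_a)$ has a unique maximizer on $\Delta(A)$. The maximizer is continuous in $p$, and it has full support because $\psi(0^+)=-\infty$. Brouwer's theorem gives a fixed point, which solves (1).

If $p,p'$ solve (1) for $w,w'$, then skew-symmetry gives

$$\sum_a(p'_a-p_a)\big(\psi(p'_a)-\psi(p_a)\big)=(p'-p)^\top(w'p'-wp)=p'^\top(w'-w)p.\tag{2}$$

The left side is positive unless $p=p'$. Taking $w=w'$ proves uniqueness.

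With $x_a=\dot p_a/p_a$, the linearization of (1) is

$$(\dot wp+w\dot p)_a=\dot c+(\gamma+\beta/p_a)x_a,\qquad\sum_ap_ax_a=0.\tag{3}$$

Multiplying by $\dot p_a$ and summing yields

$$\sum_a(\gamma p_a+\beta)x_a^2=\dot p^\top\dot wp.\tag{4}$$

Thus $\dot w=0$ forces $x=0$ and $\dot c=0$, and the implicit function theorem applies. ∎

**Theorem 1.** *The following statements hold for both ranking and tournament votes.*

1. *With $\gamma=\epsilon^{-1}\sqrt{m/\ln m}$ and $\beta=\epsilon^{-1}\sqrt{(\ln m)/m}$, RML is $\epsilon$-DP and $(2\sqrt{m\ln m}/\epsilon)$-maximal.*
2. *If $n\epsilon\ge8$, then with $\gamma=\sqrt{8n/\epsilon}$ and $\beta=0$, RML is $\epsilon$-DP and $(\sqrt{8n/\epsilon}\,\ln m)$-maximal.*

*Proof.* Average (1) under $p$. Since $p^\top wp=0$,

$$c=-\gamma\sum_ap_a\ln p_a+\beta m\le\gamma\ln m+\beta m.$$

As $\psi(p_a)\le0$, the deficit is at most $c$. This gives both maximality bounds.

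Now let $w$ move linearly, in unit time, between the margin matrices of neighboring profiles. The entries of $\dot w$ have absolute value at most $2$. It suffices to show $\|x\|_\infty\le\epsilon$ throughout. By (4),

$$\sum_a(\gamma p_a+\beta)x_a^2\le2\sum_ap_a|x_a|\le\gamma\sum_ap_ax_a^2+\frac1\gamma .$$

In case 1, this gives $\|x\|_2\le(\beta\gamma)^{-1/2}=\epsilon$.

In case 2, the first inequality and Cauchy–Schwarz give $\|\dot p\|_1\le2/\gamma$. By (3), $|\dot c+\gamma x_a|\le2+2n/\gamma$. Averaging under $p$ gives the same bound for $|\dot c|$. Since $\gamma\le n$, we obtain $|x_a|\le4/\gamma+4n/\gamma^2\le8n/\gamma^2=\epsilon$. ∎

Equation (4) controls a weighted mean square of $x$, and passing to the maximum costs a factor of about $\sqrt m$. For rankings, the majority game at accuracy $\alpha n$ behaves as though its dimension were only about $1/\alpha$. Our second rule exploits this by weighting each alternative according to its leverage in the game.

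Fix $\alpha\in[1/m,1]$ and set

$$\ell=\lceil\log_2m\rceil+1,\qquad\kappa=\frac1{2\ell},\qquad\Lambda=\kappa^{-2}.$$

Note that $m^{2\kappa}\le2$.

Given a ranking $\succ$, label each alternative by the number of alternatives above it, written with $\ell-1$ bits. Let $K_\succ[a,b]$ be $\ell$ times the number of common prefixes of the labels of $a$ and $b$, including the empty prefix. For a distribution $\mu$ on $\mathcal L(A)$, put

$$K=\sum_\succ\mu(\succ)K_\succ,\qquad B=\alpha J-\sum_\succ\mu(\succ)U_\succ .$$

The entries of $K_\succ$ lie in $[0,\ell^2]$ and those of $B$ lie in $[-2,2]$. Also, $h^\top Bh=\alpha(\sum_ah_a)^2\ge0$ for every vector $h$.

**Lemma 2.** *We have $I\preceq K$, and every column $B_b$ of $B$ satisfies $B_bB_b^\top\preceq K$. For every positive diagonal matrix $D$, $\|D^{1/2}BD^{1/2}\|_*\le\ell\operatorname{tr}D$.*

*Proof.* By convexity, it suffices to treat a single ranking. We define matrices $F,G$ with rows indexed by $A$ and columns indexed by binary strings of length less than $\ell$.

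Row $a$ of $F$ is the indicator of the prefixes of the label of $a$. Row $b$ of $G$ has entry $\alpha$ at the empty string. It has entry $+1$ at $\pi1$ whenever $\pi0$ is a prefix of the label of $b$, and entry $-1$ at $\pi0$ whenever $\pi1$ is such a prefix. Its other entries are zero.

Looking at the first bit where two labels differ shows that $B=FG^\top$. Also $K=\ell FF^\top$, and all rows of $F$ and $G$ have squared norm at most $\ell$. The strings of full length give $I\preceq FF^\top$. Cauchy–Schwarz gives $(h^\top B_b)^2\le\ell\|F^\top h\|_2^2=h^\top Kh$. Finally, $\|D^{1/2}BD^{1/2}\|_*$ is at most the product of the Frobenius norms of $D^{1/2}F$ and $D^{1/2}G$. ∎

For a positive vector $d\in\mathbb R^A$, let $D=\operatorname{diag}(d)$ and define

$$\Gamma=K+BDB^\top,\qquad\Sigma=(\Gamma^{-1}+D)^{-1},\qquad\rho_a=\Sigma_{aa},$$

$$p_a=d_a^{1+\kappa}\sqrt{\Lambda+\rho_a},\qquad s_a=d_a^{-\kappa}\sqrt{\Lambda+\rho_a},\qquad\omega_a=p_as_a=d_a(\Lambda+\rho_a).$$

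Here $p$ is an unnormalized lottery and $d_a\rho_a$ is a leverage score. Write $|p|=\sum_ap_a$, $T=\sum_ad_a$ and $W=\sum_a\omega_a$.

> **Mechanism 2: $\mathrm{WML}_\alpha$.** Let $\mu$ be the empirical distribution of the votes. Take the solution $d(\mu)$, specified in Lemma 5, of
> $$s=Bp.\tag{5}$$
> Draw the winner from $p/|p|$.

Since $s$ is positive, (5) will give the deficit bound at once. The next three lemmas establish stability and existence.

**Lemma 3.** *Every solution of (5) satisfies*

$$T\le4/\alpha,\qquad W=\alpha|p|^2\le8\Lambda/\alpha,\qquad(\alpha/6)^2\le d_a^{2\kappa}\le3\quad\text{for all }a.$$

*Proof.* Let $\phi(t)=t/(1+t)$ and $\tilde B=D^{1/2}BD^{1/2}$. Then

$$\sum_ad_a\rho_a=\operatorname{tr}\phi(D^{1/2}\Gamma D^{1/2})\le\operatorname{tr}\phi(\tilde B\tilde B^\top)+\operatorname{tr}(DK)\le\tfrac12\ell T+\ell^2T\le\Lambda T.$$

The first inequality holds because $\phi$ is 1-Lipschitz and adding a positive semidefinite matrix lowers no eigenvalue. The second uses $\phi(t^2)\le t/2$ and Lemma 2. Hence $W\le2\Lambda T$.

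By (5), $W=p^\top Bp=\alpha|p|^2$. By convexity, $|p|\ge\sqrt\Lambda\,m^{-\kappa}T^{1+\kappa}$. Together these give $T^{1+2\kappa}\le4/\alpha$, and the bounds on $T$ and $W$ follow.

Finally, $d_a^{2\kappa}\le(4m)^{1/\ell}\le2^{3/2}<3$. In the other direction, $\sqrt\Lambda\,d_a^{-\kappa}\le s_a\le2|p|\le6\sqrt\Lambda/\alpha$. ∎

**Lemma 4.** *At a solution $(d,\mu)$ of (5), differentiate in any direction $(\dot d,\dot\mu)$ with $\sum_\succ\dot\mu(\succ)=0$. Put*

$$u_a=\dot d_a/d_a,\qquad x_a=\dot p_a/p_a,\qquad g=\dot s-B\dot p.$$

*If $\|\dot\mu\|_1\le\nu$ and $\|g\|_\infty\le\nu|p|$, then $\|u\|_\infty+\|x\|_\infty=O(\ell^5\alpha^{-3/2}\nu)$.*

*Proof.* Let $y_a=\dot s_a/s_a$ and $z_a=\dot\omega_a/\omega_a$, so that

$$x+y=z,\qquad x-y=(1+2\kappa)u.\tag{6}$$

We use the inner product $\langle h,h'\rangle_\omega=\sum_a\omega_ah_ah'_a$ and its norm. Put $Z=\ell^4\alpha^{-3/2}\nu$.

*Step 1: the derivative of the weights.* Let $R=\Gamma^{-1}\Sigma=I-D\Sigma$, with columns $R_a$, and let $Y=R^\top B$. Taking the diagonal of $\Sigma=R^\top\Gamma R+\Sigma D\Sigma$ gives

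$$\rho_a=R_a^\top KR_a+\sum_bd_bY_{ab}^2+\sum_bd_b\Sigma_{ab}^2.\tag{7}$$

Since $\dot\Sigma=R^\top\dot\Gamma R-\Sigma\dot D\Sigma$, we have

$$z=u-Qu+Vu+v,$$

where

$$Q_{ab}=\frac{d_b\Sigma_{ab}^2}{\Lambda+\rho_a},\qquad V_{ab}=\frac{d_bY_{ab}^2}{\Lambda+\rho_a},\qquad v_a=\frac{R_a^\top(\dot K+2\dot BDB^\top)R_a}{\Lambda+\rho_a}.$$

By (7), the nonnegative matrices $Q$ and $V$ have row sums at most $1$. Therefore $(Qu)_a^2\le\sum_bQ_{ab}u_b^2$, and likewise for $V$. We bound the three terms in turn.

The matrix with entries $\omega_aQ_{ab}=d_a\Sigma_{ab}^2d_b$ is positive semidefinite by the Schur product theorem. So $Q$ is self-adjoint for $\langle\cdot,\cdot\rangle_\omega$, with spectrum in $[0,1]$. Moreover, $\Sigma_{ab}^2\le\rho_a\rho_b$ gives $Q_{ab}\le\omega_b$. Hence

$$\|u-Qu\|_\omega\le\|u\|_\omega,\qquad\|Qu\|_\infty\le\|u\|_\omega .$$

By Lemma 2 and (7), $Y_{ab}^2\le R_a^\top KR_a\le\rho_a$. Thus $V_{ab}\le d_b$, and $\|Vu\|_\infty\le\|u\|_\omega$. Since $\Sigma D\Sigma\preceq\Sigma\preceq\Gamma$ and $B_bB_b^\top\preceq\Gamma$, we also have

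$$\sum_ad_aY_{ab}^2=B_b^\top\Gamma^{-1}\Sigma D\Sigma\,\Gamma^{-1}B_b\le B_b^\top\Gamma^{-1}B_b\le1.$$

Consequently,

$$\|Vu\|_\omega^2\le\sum_{a,b}d_aY_{ab}^2d_bu_b^2\le\sum_bd_bu_b^2\le\kappa^2\|u\|_\omega^2 .$$

By (7) and Cauchy–Schwarz, $\|R_a\|_1\le1+\sqrt{T\rho_a}$ and $\|DB^\top R_a\|_1\le\sqrt{T\rho_a}$. The entries of $\dot K$ and $\dot B$ are at most $\ell^2\nu$ and $\nu$ in absolute value. So

$$|v_a|\le(\ell^2+2)\nu\,\frac{(1+\sqrt{T\rho_a})^2}{\Lambda+\rho_a}\le(\ell^2+2)(1+T)\nu .$$

By Lemma 3, $\|v\|_\infty=O(\ell^2\nu/\alpha)$ and $\|v\|_\omega\le\sqrt W\|v\|_\infty=O(\kappa Z)$. Altogether,

$$\|z\|_\omega\le(1+\kappa)\|u\|_\omega+O(\kappa Z),\qquad\|z-u\|_\infty\le2\|u\|_\omega+O(Z).\tag{8}$$

*Step 2: a mean-square bound.* Since $p_a^2/\omega_a=d_a^{1+2\kappa}\le3d_a$, Cauchy–Schwarz gives

$$\|\dot p\|_1\le\sqrt{3T}\,\|x\|_\omega.\tag{9}$$

Put $\eta=\nu|p|\sqrt{3T}$. By Lemma 3, $\eta=O(\ell\alpha^{-3/2}\nu)=O(\kappa Z)$. As $\dot p^\top B\dot p\ge0$,

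$$\langle x,y\rangle_\omega=\dot p^\top\dot s\ge\dot p^\top g\ge-\eta\|x\|_\omega .$$

It follows that

$$\|x-y\|_\omega^2-\|z\|_\omega^2\le4\eta\|x\|_\omega\le2\eta\big(\|x-y\|_\omega+\|z\|_\omega\big),$$

and so $\|x-y\|_\omega\le\|z\|_\omega+2\eta$. Combining this with (6) and (8),

$$(1+2\kappa)\|u\|_\omega\le(1+\kappa)\|u\|_\omega+O(\kappa Z).$$

Hence $\|u\|_\omega=O(Z)$. By (6) and (8) again, $\|x\|_\omega$, $\|y\|_\omega$ and $\|z-u\|_\infty$ are all $O(Z)$.

*Step 3: a bound for each alternative.* Let $f=B\dot p$. Cauchy–Schwarz gives

$$f_a^2\le\Sigma_{aa}\,f^\top\Sigma^{-1}f=\rho_a\Big(f^\top\Gamma^{-1}f+\sum_bd_bf_b^2\Big).\tag{10}$$

Because $BDB^\top\preceq\Gamma$, the first term in the parentheses is at most $\sum_b\dot p_b^2/d_b\le3\|x\|_\omega^2$.

We split the second term according to the size of $d_b$. By (9) and $T\le4m$, the indices with $d_b\le m^{-2}$ contribute at most

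$$m^{-1}\|f\|_\infty^2\le4m^{-1}\|\dot p\|_1^2\le48\|x\|_\omega^2 .$$

For the other indices, $d_bs_b^2=\omega_bd_b^{-2\kappa}\le4\omega_b$. Since $f_b=s_by_b-g_b$, they contribute at most $8\|y\|_\omega^2+2T\nu^2|p|^2=O(Z^2)$.

Thus (10) gives $|f_a|=O(\sqrt{\rho_a}\,Z)$. By Lemma 3, $s_a\ge\sqrt{(\Lambda+\rho_a)/3}\ge1$, so

$$|y_a|=|f_a+g_a|/s_a=O(Z).$$

Finally, (6) gives $2\kappa u=(z-u)-2y$ and $x=y+(1+2\kappa)u$. Therefore $\|u\|_\infty$ and $\|x\|_\infty$ are $O(\ell Z)$. ∎

**Lemma 5.** *Let $\mu_0$ be the uniform distribution on $\mathcal L(A)$. There is a unique continuous map $\mu\mapsto d(\mu)$ that solves (5) for every distribution $\mu$ and has $d(\mu_0)_a=(\alpha m)^{-1/(1+2\kappa)}$ for all $a$. This map is smooth.*

*Proof.* At $\mu_0$, we have $B=\alpha J$, and $K$ is invariant under permutations of $A$. For a constant vector $d$, the vector $\rho$ is then constant, and (5) reduces to $\alpha m\,d_a^{1+2\kappa}=1$. So the stated vector is a solution.

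The map $\Phi(\ln d,\mu)=s-Bp$ is smooth. As $I\preceq K$, it remains smooth for $\mu$ slightly outside the simplex of distributions. Lemma 4 with $\nu=0$ shows that its Jacobian in $\ln d$ is invertible at every solution. By Lemma 3, the solutions $(\ln d,\mu)$ form a compact set.

Hence each $\mu$ has finitely many solutions, each extends to a smooth local branch, and by compactness these branches contain all solutions for nearby $\mu$. The solution set is therefore a covering space of the simplex. Since the simplex is simply connected, the solution at $\mu_0$ extends uniquely to a global branch. ∎

**Theorem 2.** *There is an absolute constant $C\ge2$ such that, for every $\alpha\in[1/m,1]$, $\mathrm{WML}_\alpha$ is $\alpha n$-maximal and $(C\ell^5\alpha^{-3/2}/n)$-DP. Consequently, for all $n,m,\epsilon$, some $\epsilon$-DP rule is $O(n^{1/3}\epsilon^{-2/3}\log^{10/3}m)$-maximal.*

*Proof.* We have $B=\alpha J-w_P/n$ and $Bp=s>0$. Thus $(w_Pp)_b<\alpha n|p|$ for every $b$, which proves maximality.

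Move $\mu$ linearly, in unit time, between the empirical distributions of neighboring profiles. Differentiating (5) gives $g=\dot Bp$, so Lemma 4 applies with $\nu=2/n$. Each $\ln p_a$ therefore changes by $O(\ell^5\alpha^{-3/2}/n)$. The same then holds for $\ln|p|$, which proves privacy.

For the last claim, set $\alpha=(C\ell^5/(n\epsilon))^{2/3}$. We need an $\epsilon$-DP rule that is $\alpha n$-maximal. If $\alpha\in[1/m,1]$, use WML. If $\alpha>1$, use the uniform lottery. If $\alpha<1/m$, use part 1 of Theorem 1, whose deficit is at most $2\sqrt{\ell/\alpha}/\epsilon\le C\ell^5\alpha^{-1/2}/\epsilon=\alpha n$. ∎

## 4 Axioms-Privacy Tradeoff

We now relate maximality to other axioms. First, a small deficit implies approximate versions of the Condorcet winner, Condorcet loser and Smith criteria.

**Proposition 1.** *Let $X\subseteq A$ be nonempty, and suppose that $w_P[a,b]\ge g>0$ for all $a\in X$ and $b\notin X$. Then a $\tau$-maximal rule selects a winner outside $X$ with probability at most $\tau/g$.*

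*Proof.* Let $p=r(P)$. Let $q$ be $p$ conditioned on $X$, or any lottery on $X$ if $X$ has probability zero. The terms within $X$ cancel by skew-symmetry, so $\tau\ge q^\top w_Pp\ge g\sum_{b\notin X}p_b$. ∎

Selecting clear Condorcet winners does not in turn give a small deficit.

**Proposition 2.** *Let $m=3$ and $n=7j$. At every noise level, the Laplacian, exponential and randomized response Condorcet methods of [14] have deficit at least $2n/49$ on some profile.*

*Proof.* Take $3j$ votes $a\succ b\succ c$, $2j$ votes $b\succ c\succ a$, and $2j$ votes $c\succ a\succ b$. Then $w[a,b]=w[b,c]=3j$ and $w[c,a]=j$.

Each of the three rules selects $a'$ with probability proportional to $\prod_{b'\ne a'}G(w[a',b'])$, for a positive nondecreasing function $G$ [14, Lemma 1]. Thus $p_b\ge p_c$, and

$$(wp)_a=j(3p_b-p_c)\ge2jp_b,\qquad(wp)_c=j(p_a-3p_b)\ge j(1-5p_b).$$

One of these is at least $2j/7$. ∎

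Maximal lotteries are known to violate monotonicity. This persists for every rule with sublinear deficit, private or not.

**Proposition 3.** *Let $m=3$ and $n=5j$. If a $\tau$-maximal rule satisfies absolute monotonicity, then $\tau\ge n/75$.*

*Proof.* Take $j$ votes each of $a\succ b\succ c$, $b\succ c\succ a$ and $b\succ a\succ c$, and $2j$ votes $c\succ a\succ b$. All three cyclic margins equal $j$. Maximality gives $p_c\le p_a+\tau/j$ and $p_b\le p_c+\tau/j$, so $p_a\ge1/3-\tau/j$.

Now raise $a$ to the top of the votes $b\succ a\succ c$, so that $w[a,b]$ becomes $3j$. Maximality gives $p'_b\ge p'_a-\tau/j$ and $p'_c\ge3p'_b-\tau/j$, so $p'_a\le1/5+\tau/j$. Monotonicity requires $p'_a\ge p_a$, whence $\tau\ge j/15$. ∎

In contrast, p-Pareto and participation can be kept exactly.

**Theorem 3.** *For fixed $\beta\ge0$ and $\gamma>0$, $\mathrm{RML}_{\beta,\gamma}$ is anonymous and neutral, and satisfies p-Pareto and strict PC-participation.*

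*Proof.* Anonymity and neutrality follow from uniqueness in Lemma 1.

If all voters prefer $a$ to $b$, then by transitivity row $a$ of $w_P$ is entrywise at least row $b$. By (1), $\psi(p_a)\ge\psi(p_b)$, so $p_a\ge p_b$.

For participation, apply (2) with $w'=w+U_\succ$. It gives $p'^\top U_\succ p>0$ unless $p'=p$. If $p'=p$, then (1) makes $U_\succ p$ a constant vector. This is impossible: as $p$ has full support, $U_\succ p$ is positive at the voter's first choice and negative at her last. ∎

The parameters in part 1 of Theorem 1 do not depend on $n$. A single rule therefore has all these properties, together with $\epsilon$-DP and deficit at most $2\sqrt{m\ln m}/\epsilon$, for electorates of every size.

## 5 Differential Privacy versus Maximality

We now treat DP as an axiom and bound the deficit of every rule that satisfies it. We construct profiles on which a nearly maximal lottery must encode many hidden bits, each held by only $O(1/\epsilon)$ voters.

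**Theorem 4.** *Let $0<\epsilon\le1$ and $\delta\le1/(500n)$. Every $(\epsilon,\delta)$-DP rule that is $\tau$-maximal for $n$ voters has*

$$\tau=\Omega\big(\min\{n,\ n^{1/3}\epsilon^{-2/3},\ \sqrt m/\epsilon\}\big).$$

*For tournament votes, $\tau=\Omega(\min\{n,\sqrt{n/\epsilon},\sqrt m/\epsilon\})$.*

*Proof.* *Step 1: two alternatives.* Let $g$ be the least integer that has the parity of $n$ and is at least $\min\{n,\lfloor1/\epsilon\rfloor\}$. Then $g\le\min\{n,2/\epsilon\}$. Take profiles $P,P'$ that differ in $g$ votes, have $a$ and $b$ in the top two places of every vote, and satisfy $w_P[a,b]=w_{P'}[b,a]=g$.

Maximality gives $\tau\ge g(1-r(P)_a)$ and $\tau\ge g\,r(P')_a$. Group privacy gives $r(P)_a\le e^2(r(P')_a+1/500)$. Hence

$$\tau=\Omega(\min\{n,1/\epsilon\}).\tag{11}$$

*Step 2: the profiles.* Let $t=\lceil1/(4\epsilon)\rceil$, so that $1/(4\epsilon)\le t\le1/\epsilon$. Suppose that $k=4^j$, with $j\ge5$, satisfies $4k\le m$ and $9k^{3/2}t\le n$. Put $\theta=\frac{65}{32}kt$, and note that $\theta/\sqrt k$ is an integer.

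Let $H_4=J-2I$ in dimension four. Let $F_4$ be a Hadamard matrix of order four whose first column is all ones. Then $H_4F_4/2$ is $F_4$ with its last three columns negated. The $j$-th tensor powers $H,F,G$ of $H_4$, $F_4$ and $H_4F_4/2$ are therefore sign matrices, with

$$H^\top=H,\qquad H^2=kI,\qquad GF^\top=\sqrt k\,H.$$

Let $S=\begin{pmatrix}0&H\\-H&0\end{pmatrix}$, so that $S^\top=-S$ and $S^\top S=kI$.

We use $4k$ *core* alternatives $(i,\sigma)$, where $1\le i\le2k$ and $\sigma=\pm1$. Every voter ranks all other alternatives below the core. For $\zeta\in\{\pm1\}^{2k}$, put $h=tS\zeta$. We realize the core margins

$$w[(i,\sigma),(i',\sigma')]=2\big(\theta\sigma\sigma'S_{ii'}-\sigma h_i+\sigma'h_{i'}\big).\tag{12}$$

For the first term, fix a column $l\le k$ and define the blocks

$$X^\pm=\{(i,\sigma):i\le k,\ \sigma G_{il}=\pm1\},\qquad Y^\pm=\{(k+i,\sigma):i\le k,\ \sigma F_{il}=\pm1\}.$$

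Take the four cyclic shifts of $X^+\succ Y^+\succ X^-\succ Y^-$. Order each block one way in two of these votes, and in reverse in the other two. The margin of $(i,\sigma)$ over $(k+i',\sigma')$ is then $2\sigma\sigma'G_{il}F_{i'l}$, and the margins within $X^+\cup X^-$ and within $Y^+\cup Y^-$ vanish. Taking $\theta/\sqrt k$ copies for each $l$ gives the first term of (12). This uses $4\theta\sqrt k$ votes, none of which depends on $\zeta$.

For the other terms, consider two votes that put a set $X$ above the rest of the core and have opposite orders within each of the two parts. They give margins $2(\mathbf 1_X(a)-\mathbf 1_X(b))$. Using two level sets, four votes therefore give margins $2(\varphi(a)-\varphi(b))$ for any function $\varphi$ with values in $\{-1,0,1\}$. For each $l\le2k$, take $t$ copies of these four votes with $\varphi(i,\sigma)=-\sigma S_{il}\zeta_l$. This completes (12).

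We have used $4\theta\sqrt k+8kt\le9k^{3/2}t$ voters. Give the remaining voters fixed votes that cancel in pairs on the core. At most one vote is left over, and it changes each core margin by at most $1$. Call the resulting profile $P_\zeta$. Flipping one coordinate of $\zeta$ changes at most $4t$ votes.

*Step 3: a small deficit reveals $\zeta$.* Let $p=r(P_\zeta)$, and define

$$q_i=p_{(i,+1)}-p_{(i,-1)},\qquad\xi=S(\theta q-t\zeta).$$

If $\chi$ is the probability of a winner outside the core, then (12) gives

$$\tau\ge(w_{P_\zeta}p)_{(i,\sigma)}\ge2(\sigma\xi_i+h^\top q)+\chi(n+2\sigma h_i)-1.$$

The middle term is nonnegative because $|h_i|\le kt$. By skew-symmetry, $h^\top q=-(t/\theta)\zeta^\top\xi$, so $|h^\top q|\le\frac{64}{65}\|\xi\|_\infty$. Maximizing over $(i,\sigma)$ yields

$$\tau\ge\tfrac2{65}\|\xi\|_\infty-1.\tag{13}$$

Moreover,

$$\|\xi\|_\infty\ge\frac{\|\xi\|_2}{\sqrt{2k}}=\frac{\|t\zeta-\theta q\|_2}{\sqrt2}\ge\frac{\zeta^\top(t\zeta-\theta q)}{2\sqrt k}=t\sqrt k\Big(1-\tfrac{65}{64}\,\zeta^\top q\Big).\tag{14}$$

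*Step 4: privacy hides $\zeta$.* Draw $\zeta$ uniformly, and let $\pi_\pm=\mathbb E\sum_ir(P_\zeta)_{(i,\pm\zeta_i)}$. Apply group privacy to the $i$-th summand, flipping $\zeta_i$. Since $4t\epsilon\le4$ and $8kt\le n$, we get $\pi_+\le e^4(\pi_-+n\delta)$. Together with $\pi_++\pi_-\le1$, this gives

$$\mathbb E[\zeta^\top q]=\pi_+-\pi_-\le\frac{e^4-1}{e^4+1}+2n\delta\le\frac{31}{32}.$$

Taking expectations in (13) and (14), we obtain

$$\tau\ge\frac{t\sqrt k}{2080}-1.\tag{15}$$

*Step 5: the choice of $k$.* Let $k_0=\min\{m/4,\ (n/(9t))^{2/3}\}$. Then $t\sqrt{k_0}$ is within a constant factor of $\min\{\sqrt m/\epsilon,\ n^{1/3}\epsilon^{-2/3}\}$. If $k_0$ exceeds a sufficiently large absolute constant, apply (15) with the largest power of four that is at most $k_0$. Otherwise, (11) already gives the claim.

For tournament votes, twice any skew-symmetric matrix with entries in $\{-1,0,1\}$ is the sum of two votes. The first term of (12) then needs only $2\theta$ voters, and the whole construction needs at most $13kt$. The same argument applies with $k_0=\min\{m/4,\ n/(13t)\}$. ∎

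Combining the upper and lower bounds answers the question in the introduction.

**Theorem 5.** *Let $n\ge1$, $m\ge2$ and $0<\epsilon\le1$. Let $\tau^*$ be the infimum of all $\tau$ for which some $\epsilon$-DP rule is $\tau$-maximal. Then*

$$\Omega\Big(\min\Big\{n,\ \frac{n^{1/3}}{\epsilon^{2/3}},\ \frac{\sqrt m}\epsilon\Big\}\Big)\le\tau^*\le O\Big(\min\Big\{n,\ \frac{n^{1/3}\log^{10/3}m}{\epsilon^{2/3}},\ \frac{\sqrt{m\log m}}\epsilon\Big\}\Big).$$

*For tournament votes, $\tau^*$ is within a factor $O(\log m)$ of $\min\{n,\sqrt{n/\epsilon},\sqrt m/\epsilon\}$. Both statements remain true for $(\epsilon,\delta)$-DP with $\delta\le1/(500n)$.*

*Proof.* The lower bounds are Theorem 4. The upper bounds follow from Theorems 1 and 2 and from the uniform lottery, which also covers tournament votes when $n\epsilon<8$. ∎

## 6 Conclusion and Future Work

We determined the cost of privacy for the randomized Condorcet principle on unrestricted profiles, up to factors polylogarithmic in $m$. For $n\epsilon\ge1$, the cost grows as $\sqrt m/\epsilon$ until $m$ reaches about $(n\epsilon)^{2/3}$, and then levels off at about $n^{1/3}\epsilon^{-2/3}$.

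The logarithmic factors remain open, including the gap of $\sqrt{\log m}$ for large electorates. We do not know whether the $n^{1/3}$ rate is compatible with participation, which we proved only for RML. Our guarantees concern exact solutions of (1) and (5), and we have not analyzed the cost of solving these systems numerically.
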